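# The Inertia of Random Quadratic Programs with Arbitrarily Distributed Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Peng showed that a symmetric $n\times n$ matrix with i.i.d. continuous entries gives a convex quadratic form on the simplex with probability at most $2^n/(n+1)!$, whatever the distribution. Thus there is almost always a direction of negative curvature. We ask how many such directions there are. For i.i.d. entries from an arbitrary distribution, which may depend on $n$ and need have no moments or symmetry, we prove that the numbers of positive and negative eigenvalues differ by $o(n)$ with high probability. They differ by $s$ or more with probability at most $n^{-s+o(n)}$. This exponent is optimal, and for $s=\theta n$ with $0<\theta<1$ the Cauchy distribution attains it. The same results hold for the symmetric part of an i.i.d. matrix. As an application, suppose that the distribution is continuous and that an adversary chooses the linear term and $m=n^{1-o(1)}\le n/2$ equality constraints of a quadratic program in standard form. Then, with high probability, the largest possible support of a local minimizer has size $(2+o(1))m$.

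**Key words.** Quadratic programming, inertia, random matrices, distribution-free bounds, large deviations, sparse solutions.

## 1 Introduction

This paper concerns the quadratic program

$$\min\ x^TQx+c^Tx\qquad \text{s.t.}\quad Ax=b,\quad x\ge 0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $Q$ is a random symmetric matrix. When $c=0$ and the feasible set is the simplex, (1) is the standard quadratic program (StQP). A basic measure of the nonconvexity of (1) is the number $n_-(Q)$ of negative eigenvalues. It is the least rank of a correction that makes $Q$ positive semidefinite, and it is a lower bound on the number of active constraints at a local minimizer [13].

Kingman [15] and Pittel [19] studied local solutions of random StQPs. Sparsity of global solutions was proved for various distributions by Chen, Peng and Zhang [10], Chen and Peng [9], and Chen and Pittel [11], and the Gaussian case was recently sharpened by Chen [8]. One estimate in this literature needs only continuity of the distribution. If the entries on and above the diagonal are i.i.d. and $E$ is the all-ones matrix, then [9, Theorem 3.3] gives

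$$P(\exists\lambda:\ Q-\lambda E\succeq0)\le \frac{2^n}{(n+1)!}. \tag{2}$$

This suggests a question that, to our knowledge, has not been considered. *With no assumption on the distribution, how many eigenvalues of $Q$ must be negative, and how unlikely is a shortfall?*

Random matrix theory gives answers for special classes. The spectrum is asymptotically symmetric for a fixed distribution with finite variance, by Wigner's law, and for regularly varying tails of index below 2 [2, 4]. Large deviations of the inertia are known in the Gaussian case [12, 17]. Large deviations of the spectral measure are known for stretched exponential tails [3], and at speed $n$ for sparse and Lévy matrices [5]. All these results view the spectrum at one scale, and a general distribution supplies no such scale. For instance, if $P(Q_{12}>t)=1/\ln t$ for large $t$, the largest entries of two given rows typically have different orders of magnitude. Moreover, a limiting spectral measure does not record the signs of the eigenvalues that collapse to zero.

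Our purpose is to answer the question for all distributions at once. Let $\operatorname{sig}Q=n_+(Q)-n_-(Q)$ be the signature. Theorem 3.5 shows that, uniformly over the common distribution of the entries, $|\operatorname{sig}Q|=O(n(\ln\ln n)^2/\ln n)$ with high probability, and

$$P(|\operatorname{sig}Q|\ge s)\le n^{-s+o(n)},\qquad 0\le s\le n. \tag{3}$$

Up to the factor $n^{o(n)}$, inequality (2) is the extreme case $s=n-2$ of (3). Theorem 3.6 shows that the exponent in (3) is optimal throughout.

Our results also cover $Q=(M+M^T)/2$ with i.i.d. $M$, for which Chen and Peng asked for a bound on the probability of semidefiniteness under general distributions. Since (3) survives a union bound over principal submatrices, it also yields a sparsity theorem for (1) with no assumption on $A$, $b$ or $c$.

Section 2 collects the tools we need. Section 3 proves (3) and its sharpness. Section 4 gives the consequences for problem (1), and Section 5 concludes. A deterministic estimate is proved in the appendix.

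We use the following notation. The all-ones vector is $e$, the $j$-th unit vector is $\delta_j$, and $i=\sqrt{-1}$. The submatrix with rows $\mathcal I$ and columns $\mathcal J$ is $Q_{\mathcal I\mathcal J}$, and $Q_{\mathcal I}=Q_{\mathcal I\mathcal I}$. The letter $C$ denotes absolute constants that may change from line to line. The graph of a symmetric matrix $S$ has an edge $jk$ when $S_{jk}\neq0$. A nonzero diagonal entry is a loop, which counts as a cycle of length one.

## 2 Preliminary Results

We treat both models of [9].

**Assumption 2.1.** *Let $F$ be any probability distribution on $\mathbb R$, possibly depending on $n$. Either the entries $Q_{jk}$, $j\le k$, of the symmetric matrix $Q$ are i.i.d. with distribution $F$, or $Q=(M+M^T)/2$ and all entries of $M$ are i.i.d. with distribution $F$.*

In both cases the entries on and above the diagonal are independent, the diagonal entries have distribution $F$, and the off-diagonal entries have a common distribution.

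For a symmetric matrix $S$ and $\eta>0$, define the smoothed signature

$$\operatorname{sig}_\eta S=\frac2\pi\operatorname{tr}\arctan(S/\eta).$$

Its limit as $\eta\downarrow0$ is $\operatorname{sig}_0S=\operatorname{sig}S$. Eigenvalue interlacing and Weyl's inequality give the following facts.

**Lemma 2.2.** *Let $\eta\ge0$. Deleting a row and the corresponding column changes $\operatorname{sig}_\eta$ by at most 1. Adding a symmetric matrix of rank one changes it by at most 2. Either operation changes the number of eigenvalues in an interval by at most 1. If $\eta>0$, adding a symmetric matrix $Z$ changes $\operatorname{sig}_\eta$ by at most $n\|Z\|/\eta$.*

We also use a special case of the restricted invertibility theorem, and the Gaussian form of the geometric Brascamp–Lieb inequality.

**Theorem 2.3.** ([21]) *If $\Pi$ is an orthogonal projection of rank $d$ on $\mathbb R^n$, there is an index set $\mathcal I$ of size $\lfloor d/4\rfloor$ with $\Pi_{\mathcal I}\succeq\frac d{4n}I$.*

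**Theorem 2.4.** ([1]) *Let $u_l\in\mathbb R^d$ be unit vectors and $c_l>0$, with $\sum_lc_lu_lu_l^T=I$. Let $G$ be standard normal in $\mathbb R^d$ and $\zeta$ standard normal in $\mathbb R$. For measurable $f_l\ge0$,*

$$\mathbb E\prod_lf_l(u_l^TG)^{c_l}\le\prod_l\big(\mathbb Ef_l(\zeta)\big)^{c_l}.$$

## 3 A Distribution-Free Analysis of the Signature

We first treat sparse matrices, with no restriction on their nonzero entries. We then reduce the general case to the sparse one.

In the lemmas below, $n$ exceeds an absolute constant. We fix

$$L=\ln n,\qquad T=L^{22},\qquad 6\le g\le\frac{L}{60\ln L},\qquad \omega=L-30g\ln L, \tag{4}$$

where $g$ is an integer to be chosen at the end. Note that $L/2\le\omega\le L$.

### 3.1 Sparse Matrices

The next estimate is uniform in the entries and in the vertex degrees. Its proof is in the appendix.

**Theorem 3.1.** *Let $g\ge6$ be any integer. If the graph of a real symmetric $n\times n$ matrix $S$ has no cycle of length at most $g$, then $|\operatorname{sig}_\eta S|\le Cn(\ln g)/g$ for all $\eta\ge0$.*

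For a graph $\Gamma$, let $\tau(\Gamma)$ be the least number of vertices meeting all cycles of length at most $g$. By Lemma 2.2 and Theorem 3.1, every symmetric matrix $S$ with graph $\Gamma$ satisfies

$$|\operatorname{sig}_\eta S|\le\tau(\Gamma)+Cn\frac{\ln g}{g}. \tag{5}$$

In a sparse random graph, each unit of $\tau$ costs a factor of about $1/n$ in probability. This is the source of the exponent in (3).

**Lemma 3.2.** *Let $S$ be symmetric, with independent entries on and above the diagonal, each nonzero with probability at most $5T/n$. For every $\eta\ge0$,*

$$\mathbb E\exp(\omega|\operatorname{sig}_\eta S|)\le\exp\Big(CnL\frac{\ln g}{g}\Big).$$

*Proof.* Let $\Gamma$ be the graph of $S$. By (5) and $g\le L$, it suffices to show that $\mathbb E\exp(\omega\tau(\Gamma))\le6^n$.

Put $\Delta=100T\le L^{23}$. For a vertex set $U$, let $\mathcal A_U$ be the event that at least $50T|U|$ edges meet $U$. Let $\mathcal B_U$ be the event that all degrees in $\Gamma-U$ are at most $\Delta$. Both events hold when $U$ is the set of vertices of degree above $\Delta$. Also $\tau(\Gamma)\le|U|+\tau(\Gamma-U)$, and for fixed $U$ the event $\mathcal A_U$ is independent of $\Gamma-U$. Hence

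$$\mathbb E\exp(\omega\tau(\Gamma))\le\sum_U\exp(\omega|U|)\,P(\mathcal A_U)\;\mathbb E\big[\exp(\omega\tau(\Gamma-U));\,\mathcal B_U\big]. \tag{6}$$

For nonempty $U$ and $k=\lceil50T|U|\rceil$,

$$P(\mathcal A_U)\le\binom{n|U|}{k}\Big(\frac{5T}n\Big)^k\le(0.3)^k\le\exp(-\omega|U|).$$

To bound the last factor in (6), reveal the possible edges and loops of $\Gamma-U$ in a fixed order. Call a pair *risky* if, when its turn comes, its endpoints are within distance $g-1$ in the graph revealed so far. The last revealed edge of a cycle of length at most $g$ is risky. So $\tau(\Gamma-U)$ is at most the number of risky pairs that turn out to be edges.

On $\mathcal B_U$ there are at most $n\Delta^g$ risky pairs. Given the past, each is an edge with probability at most $5T/n$. Counting edges only among the first $\lfloor n\Delta^g\rfloor$ risky pairs, we get

$$\mathbb E\big[\exp(\omega\tau(\Gamma-U));\,\mathcal B_U\big]\le\Big(1+\frac{5T\exp(\omega)}{n}\Big)^{n\Delta^g}\le\exp(n),$$

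because $\exp(\omega)=nL^{-30g}$ and $5T\Delta^g\le L^{23(g+1)}\le L^{30g}$. Summing over the $2^n$ sets $U$ completes the proof. $\square$

### 3.2 General Distributions

Let $X$ have distribution $F$, let $q$ be a median of $X$, and put $\phi(x)=\min(1,x^2)$. Suppose that $P(X\ne q)>T/n$. By continuity in $a$, there is a scale $a>0$ with

$$\mathbb E\,\phi\Big(\frac{X-q}{a}\Big)=\frac Tn. \tag{7}$$

Set $\hat Q=(Q-qE)/a$, and let primes denote independent copies. We claim that

$$\mathbb E\phi(\hat Q_{jk})\le\frac{2T}n\quad(j\le k),\qquad\quad \mathbb E\phi(\hat Q_{jk}-\hat Q'_{jk})\ge\frac{T}{16n}\quad(j<k). \tag{8}$$

The first bound follows from $\phi(\frac{x+y}2)\le\phi(x)+\phi(y)$. For the second, observe that $\mathbb E\phi(Y+Z)\ge\frac12\mathbb E\phi(Y)$ whenever $Z$ is independent of $Y$ and has median zero. One application settles the first model. Two applications and the inequality $\phi(x/2)\ge\phi(x)/4$ settle the second.

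The lower bound in (8) keeps most eigenvalues away from zero. Restricted invertibility was used for a similar purpose by Nguyen [18], and the Brascamp–Lieb inequality was used for small ball probabilities by Rudelson and Vershynin [20].

**Lemma 3.3.** *Let $\rho=L^{19/2}/100$. The probability that $\hat Q$ has at least $n/L$ eigenvalues in $[-\rho,\rho]$ is at most $\exp(-nL)$.*

*Proof.* Suppose this event occurs. Let $\Pi$ be the projection onto the span of $d=\lceil n/L\rceil$ orthonormal eigenvectors with eigenvalues in $[-\rho,\rho]$. Take $\mathcal I$ from Theorem 2.3, and let $\mathcal J$ be its complement. Let $H$ be the spectral projection of $\hat Q_{\mathcal J}$ for $[-\rho,\rho]$. By Lemma 2.2, $\operatorname{rank}H\ge3d/4$.

For $j\in\mathcal I$, consider $v=\Pi_{\cdot\,\mathcal I}\Pi_{\mathcal I}^{-1}\delta_j$. This vector lies in the range of $\Pi$, and it satisfies $v_{\mathcal I}=\delta_j$ and $\|v\|^2=(\Pi_{\mathcal I}^{-1})_{jj}\le4L$. Since $\hat Q_{\mathcal Jj}=(\hat Qv)_{\mathcal J}-\hat Q_{\mathcal J}v_{\mathcal J}$, we obtain

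$$\|H\hat Q_{\mathcal Jj}\|\le2\rho\|v\|\le t:=4\rho\sqrt L\qquad\text{for all }j\in\mathcal I. \tag{9}$$

Now fix a set $\mathcal I$ of size $\lfloor d/4\rfloor$, and condition on a value of $\hat Q_{\mathcal J}$ for which $\operatorname{rank}H\ge3d/4$. The columns $\hat Q_{\mathcal Jj}$, $j\in\mathcal I$, remain i.i.d. Let $z$ be one of them and put $Y=z-z'$. The coordinates of $Y$ are independent, and their common characteristic function $\psi$ takes values in $[0,1]$.

Put $c_l=H_{ll}\in[0,1]$, and $u_l=H\delta_l/\sqrt{c_l}$ when $c_l>0$. Then $\sum_lc_lu_lu_l^T=H$. Let $G$ be standard normal on the range of $H$. Using $\psi\le\psi^{c_l}$ and Theorem 2.4,

$$\mathbb E\exp(-\|HY\|^2/2)=\mathbb E\prod_l\psi(\sqrt{c_l}\,u_l^TG)\le\prod_l\big(\mathbb E\exp(-c_lY_l^2/2)\big)^{c_l}.$$

We have $1-\exp(-c_ly^2/2)\ge c_l\phi(y)/3$, and $\sum_lc_l^2\ge(\operatorname{rank}H)^2/n\ge9n/(16L^2)$. By (8), the last product is therefore at most $\exp(-3L^{20}/256)$. Since $2t^2\le L^{20}/256$,

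$$P(\|Hz\|\le t)^2\le P(\|HY\|\le2t)\le\exp(2t^2-3L^{20}/256)\le\exp(-L^{20}/128).$$

There are at least $n/(8L)$ columns in (9), and at most $2^n$ sets $\mathcal I$. So the probability in question is at most $2^n\exp(-nL^{19}/2048)\le\exp(-nL)$. $\square$

The upper bound in (8) lets us replace the small entries of $\hat Q$ by a sparse matrix. We use Lindeberg's method, as applied to random matrices by Chatterjee [7], on an exponential moment.

**Lemma 3.4.** *Let $\eta=L^{17/2}$. For either choice of sign,*

$$\mathbb E\exp(\pm\omega\operatorname{sig}_\eta\hat Q)\le\exp\Big(CnL\frac{\ln g}{g}\Big).$$

*Proof.* Let $\bar q$ and $\sigma^2$ be the mean and variance of $\hat Q_{12}$ conditioned on $|\hat Q_{12}|\le1$. Then $|\bar q|\le1$, and (8) gives $\sigma^2\le3T/n$. Write

$$\hat Q-\bar qE=S+W+Z.$$

Here $S$ keeps the positions where $|\hat Q_{jk}|>1$, $W$ keeps the other off-diagonal positions, and $Z$ keeps the other diagonal positions. Since $\|Z\|\le2$, Lemma 2.2 gives

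$$\omega\,|\operatorname{sig}_\eta\hat Q-\operatorname{sig}_\eta(S+W)|\le\omega(2+2n/\eta)\le n.$$

Condition on $S$, which determines the positions kept by $W$. The entries of $W$ at these positions, above the diagonal, are independent and bounded by 2, with mean zero and variance $\sigma^2$. Replace them one at a time by independent variables $\tilde W_{jk}$ that equal $\pm1$ with probability $\sigma^2/2$ each and $0$ otherwise.

Consider one replacement, with all other entries fixed. The matrix has the form $Y+tV$, where $V=\delta_j\delta_k^T+\delta_k\delta_j^T$ and $t$ is the entry being replaced. Put $h(t)=\pm\operatorname{sig}_\eta(Y+tV)$ and $R=(\eta I+i(Y+tV))^{-1}$. The function $h$ is a branch of $\pm\frac2\pi\operatorname{Im}\log\det R^{-1}$. Since $\|R\|\le1/\eta$ and $V$ has rank two,

$$|h^{(p)}(t)|\le(p-1)!\,|\operatorname{tr}(RV)^p|\le4\eta^{-p},\qquad p=1,2,3.$$

As $1\le\omega\le\eta$, the function $\Phi=\exp(\omega h)$ satisfies

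$$\Phi(t)\ge\Phi(0)/C,\qquad|\Phi'''(t)|\le C(\omega/\eta)^3\Phi(0)\qquad(|t|\le2).$$

The variables $W_{jk}$ and $\tilde W_{jk}$ have the same first two moments, and their absolute third moments are at most $2\sigma^2$. Taylor's formula gives

$$\mathbb E\Phi(W_{jk})\le\big(1+C\sigma^2(\omega/\eta)^3\big)\,\mathbb E\Phi(\tilde W_{jk}).$$

All replacements together cost a factor of at most $\exp(CnTL^3/\eta^3)\le\exp(Cn)$.

Finally, remove the conditioning. The entries of $S+\tilde W$ on and above the diagonal are independent. Each is nonzero with probability at most $2T/n+\sigma^2\le5T/n$, so Lemma 3.2 applies. $\square$

The last three lemmas yield the main result.

**Theorem 3.5.** *Under Assumption 2.1, for all $n\ge3$ and $0\le s\le n$,*

$$P(|\operatorname{sig}Q|\ge s)\le n^{-s}\exp\big(Cn\sqrt{\ln n}\,\ln\ln n\big), \tag{10}$$

$$P\Big(|\operatorname{sig}Q|\ge Cn\frac{(\ln\ln n)^2}{\ln n}\Big)\le\exp(-n). \tag{11}$$

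*The constant $C$ does not depend on $F$.*

*Proof.* By enlarging $C$, we may assume that $n$ is large. We show that, for every $g$ allowed in (4),

$$P(|\operatorname{sig}Q|\ge s)\le\exp\Big(-\omega s+CnL\frac{\ln g}{g}\Big). \tag{12}$$

Subtracting $qE$ changes the signature by at most 2. If $P(X\ne q)\le T/n$, then Lemma 3.2 applies to $Q-qE$ with $\eta=0$, and Markov's inequality gives (12).

Otherwise, take $\rho$ and $\eta$ from Lemmas 3.3 and 3.4. An eigenvalue outside $[-\rho,\rho]$ contributes at most $\eta/\rho=100/L$ to $|\operatorname{sig}\hat Q-\operatorname{sig}_\eta\hat Q|$, and any other eigenvalue contributes at most 1. By Lemma 3.3,

$$P(|\operatorname{sig}Q|\ge s)\le\exp(-nL)+P\big(|\operatorname{sig}_\eta\hat Q|\ge s-2-101n/L\big).$$

Lemma 3.4 and Markov's inequality now give (12).

The choice $g=\lfloor\sqrt L\rfloor$ in (12) proves (10). With $g=\lfloor L/(60\ln L)\rfloor$, the right side of (12) is at most $\exp(-sL/2+Cn(\ln L)^2)$, which proves (11). $\square$

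### 3.3 Sharpness

The exponent in (10) is attained by making about $s$ diagonal entries unusually large.

**Theorem 3.6.** *The following hold in both models of Assumption 2.1.*

*(a) For all integers $n\ge2$ and $0\le s\le n$, there is a continuous $F$ with $P(\operatorname{sig}Q\ge s)\ge\frac13\,4^{-n}n^{-s}$.*

*(b) Let $F$ be fixed and $0<\alpha\le2$. Suppose that $P(X>t)$ and $P(|X|>t)$ are both $t^{-\alpha+o(1)}$ as $t\to\infty$. Then, for every fixed $0<\theta<1$,*

$$P(\operatorname{sig}Q\ge\theta n)=n^{-\theta n+o(n)}.$$

*Proof.* (a) Let $F$ be the distribution of $\zeta+N\xi$, where $\zeta$ is standard normal, $\xi$ is an independent Bernoulli variable with mean $1/n$, and $N$ is a constant. Consider the event that $\xi=1$ at the first $s$ diagonal positions and nowhere else. Its probability is at least $n^{-s}(1-1/n)^{n^2}\ge n^{-s}4^{-n}$.

On this event, taking a Schur complement shows that $\operatorname{sig}Q\to s+\operatorname{sig}Q_{\mathcal J}$ almost surely as $N\to\infty$, where $\mathcal J=\{s+1,\dots,n\}$. The block $Q_{\mathcal J}$ is centered Gaussian, so its signature is nonnegative with probability at least $1/2$. A sufficiently large $N$ proves the claim.

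(b) The upper bound follows from (10). For the lower bound, fix $0<\epsilon<1-\theta$ and put

$$k=\lfloor(\theta+\epsilon)n\rfloor,\qquad\mathcal J=\{k+1,\dots,n\},\qquad t=n^{1/\alpha+\epsilon},\qquad N=n^{1/\alpha+3\epsilon}.$$

Let $Q^0$ be $Q$ with its first $k$ diagonal entries set to zero. Integrating the tail gives $\mathbb E\phi((X-x_0)/u)=u^{-\alpha+o(1)}$ as $u\to\infty$, for every fixed $x_0$. We deduce two properties of $Q^0$, each holding with probability $1-o(1)$.

First, $\mathbb E\sum_{j,l}\phi(Q^0_{jl}/t)=o(n)$. So $Q^0$ is the sum of a matrix with $o(n)$ nonzero entries and a matrix of squared Frobenius norm $o(nt^2)$. Hence $\|Q^0u\|\le t\|u\|$ on a subspace $\mathcal U$ of dimension $k-o(n)$ supported on the first $k$ coordinates.

Second, the scale (7) for the block $Q_{\mathcal J}$ is $a=n^{1/\alpha+o(1)}$. By (11), Lemma 3.3 and Lemma 2.2, this block has $(n-k)/2-o(n)$ eigenvalues larger than $a$. Let $\mathcal W$ be the span of their eigenvectors.

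Independently of $Q^0$, the first $k$ diagonal entries of $Q$ all exceed $N$ with probability $n^{-(1+3\alpha\epsilon)k+o(n)}$. When all three events occur, for $u\in\mathcal U$ and $w\in\mathcal W$,

$$(u+w)^TQ(u+w)\ge(N-t)\|u\|^2-2t\|u\|\|w\|+a\|w\|^2.$$

For large $n$ we have $(N-t)a>t^2$, so $Q$ is positive definite on $\mathcal U\oplus\mathcal W$. Thus $\operatorname{sig}Q\ge2n_+(Q)-n\ge k-o(n)\ge\theta n$. Letting $\epsilon\downarrow0$ finishes the proof. $\square$

## 4 Convexity and Sparse Local Solutions

In this section $F$ is continuous. Then all principal submatrices of $Q$ are almost surely nonsingular. This follows by induction on their order, since a determinant is affine in the last diagonal entry, with the preceding principal minor as coefficient. In particular $n_-(Q)=(n-\operatorname{sig}Q)/2$, and Theorem 3.5 gives the following.

**Corollary 4.1.** *Under Assumption 2.1 with continuous $F$, we have $n_-(Q)=n/2+o(n)$ with probability at least $1-\exp(-n)$. Uniformly in $F$ and in $0\le k\le n/2$,*

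$$P\big(Q\text{ is positive semidefinite on some subspace of codimension }k\big)\le n^{-(n-2k)+o(n)}.$$

Take $k=1$ and $Q=(M+M^T)/2$. We obtain $P(\exists\lambda:Q-\lambda E\succeq0)\le n^{-n+o(n)}$ for every continuous distribution, which is the analogue of (2) for this model. By Theorem 3.6(a), no bound uniform in $F$ has a better leading exponent. For the first model, (2) itself remains sharper in the lower-order term.

We now turn to problem (1). Let $K_m(Q)$ be the largest number of positive components of a local minimizer, taken over all $A\in\mathbb R^{m\times n}$, $b$ and $c$. These data may therefore depend on $Q$. The upper bound in the next proposition is the usual second-order argument (compare [13] and property C.2 in [9]).

**Proposition 4.2.** *For every symmetric $Q$, we have $K_m(Q)=\max\{|\mathcal K|:n_-(Q_{\mathcal K})\le m\}$.*

*Proof.* If a local minimizer has support $\mathcal K$, then $Q_{\mathcal K}$ is positive semidefinite on the null space of $A_{\cdot\,\mathcal K}$. This space has codimension at most $m$, so $n_-(Q_{\mathcal K})\le m$.

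Conversely, suppose that $n_-(Q_{\mathcal K})\le m$. Choose $A$ so that its rows vanish outside $\mathcal K$ and span the negative eigenspace of $Q_{\mathcal K}$. Let $x^0$ be the indicator vector of $\mathcal K$, and put $b=Ax^0$ and $c=e-x^0-2Qx^0$.

At a feasible point $x^0+d$, the objective exceeds its value at $x^0$ by $\sum_{j\notin\mathcal K}d_j+d^TQd$. Here $d_j\ge0$ for $j\notin\mathcal K$, and $d_{\mathcal K}^TQ_{\mathcal K}d_{\mathcal K}\ge0$. The other terms of $d^TQd$ are $O(\|d\|\sum_{j\notin\mathcal K}d_j)$. Hence $x^0$ is a local minimizer. $\square$

**Theorem 4.3.** *Let Assumption 2.1 hold with continuous $F$. Suppose that $m\le n/2$ and $\ln m/\ln n\to\gamma\in(1/2,1]$. For every fixed $0<\epsilon<1$, with probability tending to 1 uniformly in $F$,*

$$(2-\epsilon)m\le K_m(Q)\le\Big(\frac{2\gamma}{2\gamma-1}+\epsilon\Big)m.$$

*In particular, $K_m(Q)/m\to2$ in probability when $m=n^{1-o(1)}$.*

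*Proof.* For the lower bound, apply (11) to the leading block of order $k=\lceil(2-\epsilon)m\rceil$. With high probability it has $k/2+o(k)\le m$ negative eigenvalues.

For the upper bound, put $\beta=2\gamma/(2\gamma-1)+\epsilon$ and $k=\lceil\beta m\rceil$. We may assume that $k\le n$. If $K_m(Q)\ge k$, then by Proposition 4.2 and interlacing, some principal submatrix of order $k$ has signature at least $k-2m$. By (10), this has probability at most

$$\binom nk k^{-(k-2m)+o(k)}\le\exp\Big(\big[\beta(1-\gamma)-(\beta-2)\gamma+o(1)\big]\,m\ln n\Big).$$

The bracket tends to $-(2\gamma-1)\epsilon<0$. $\square$

A basic solution of a linear program with $m$ equality constraints has at most $m$ positive components. For $m=n^{1-o(1)}\le n/2$, a random quadratic term thus doubles the worst case, for every continuous distribution.

## 5 Conclusions

We have shown that the distribution-free inequality of Chen and Peng is, to leading exponential order, the extreme case of a bound on the whole inertia. For i.i.d. data with any distribution, the signature is $o(n)$ with high probability, and the largest possible probability of an imbalance $s$ is $n^{-s+o(n)}$.

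Three questions remain. First, we do not expect the rate in (11) to be optimal, and we do not know whether $\mathbb E|\operatorname{sig}Q|=O(n^{1-c})$ uniformly in $F$ for some $c>0$. Second, (2) and Theorem 3.6(a) suggest that the correction factor in (10) might be reduced to $C^n$. Third, we have not determined the best distribution-free constant in Theorem 4.3 when $\gamma<1$.

## Appendix: Proof of Theorem 3.1

The idea of controlling inertia by first applying a diagonal scaling is taken from Kwan and Wigderson [16]. They used Sinkhorn scaling to show that, at girth at least 5, a quarter or more of the eigenvalues are nonnegative. We choose the scaling through the monomer–dimer recursion [14], whose connection with spectra of trees is used in [6].

Since $S$ can be rescaled, and $\eta=0$ is a limiting case, it suffices to bound $\operatorname{tr}\arctan S$. Put $r=\lfloor g/2\rfloor-1\ge2$ and $\epsilon=5(\ln r)/r$. We may assume that $\epsilon<1$, as otherwise the theorem is trivial. Set

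$$\beta=\sqrt2\,\epsilon^{-3/2}\exp(-\epsilon r/2)\le\sqrt2/r.$$

We prove in three steps that $|\operatorname{tr}\arctan S|\le C(\epsilon+\beta)n$. Step 1 approximates a resolvent, Step 2 constructs the scaling, and Step 3 removes it.

**Step 1**

Let $B$ be real symmetric with the same graph as $S$. A *message system* for $B$ is a family of positive numbers $\mu_{j\to k}$, indexed by ordered pairs of adjacent vertices, such that

$$\mu_{j\to k}=\Big(1+\sum_{l\ne k}B_{jl}^2\,\mu_{l\to j}\Big)^{-1}. \tag{13}$$

Sums over $l$ run over neighbors of $j$. Put $\mu_j=(1+\sum_lB_{jl}^2\mu_{l\to j})^{-1}$, so that $\mu_j\le\mu_{j\to k}\le1$. We claim that if $\mu_j\ge\epsilon$ for all $j$, then every vertex $o$ satisfies

$$\big|((I+iB)^{-1})_{oo}-\mu_o\big|\le\sqrt{2(1-\mu_o)/\epsilon}\;\exp(-\epsilon r/2). \tag{14}$$

Call the distance from $o$ the depth. There is no cycle of length at most $2r+2$. So each vertex $w$ of depth $1,\dots,r+1$ has a unique parent $p(w)$. For a vertex of depth at most $r$, every neighbor other than its parent is a child.

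Put $\nu_o=\mu_o$ and $\nu_w=\mu_{w\to p(w)}$. For $w$ of depth at most $r$, let

$$t_w=\frac1{\nu_w}-1=\sum_{l\text{ child of }w}B_{wl}^2\,\nu_l.$$

Define a vector $v$ by $v_o=\mu_o$, by $v_w=-iB_{w,p(w)}\nu_wv_{p(w)}$ at depths $1,\dots,r$, and by $v_w=0$ elsewhere.

Substitution shows that $(I+iB)v-\delta_o$ vanishes except at depths $r$ and $r+1$. It equals $-t_wv_w$ at a vertex $w$ of depth $r$, and $iB_{wl}v_w$ at a child $l$ of such a vertex. Let $J_h=\sum_{\operatorname{depth}(w)=h}t_w|v_w|^2$. Since $t_w\le1/\epsilon$ and $\sum_{l\text{ child of }w}B_{wl}^2\le t_w/\epsilon$,

$$\|(I+iB)v-\delta_o\|^2\le2J_r/\epsilon.$$

We have $J_0=\mu_o(1-\mu_o)$. For $h<r$, the identity $\nu_lt_l=1-\nu_l$ gives

$$J_{h+1}=\sum_{\operatorname{depth}(w)=h}|v_w|^2\sum_{l\text{ child of }w}B_{wl}^2\,\nu_l(1-\nu_l)\le(1-\epsilon)J_h.$$

Since $\|(I+iB)^{-1}\|\le1$, the claim (14) follows.

**Step 2**

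For a family $y=(y_{j\to k})$ with values in $[0,1]$, put

$$x_j=\max\Big\{1,\ \frac{\epsilon}{1-\epsilon}\sum_lS_{jl}^2\,y_{l\to j}\Big\}.$$

Replacing each $y_{j\to k}$ by $(x_j+\sum_{l\ne k}S_{jl}^2y_{l\to j})^{-1}$ defines a continuous map of a cube into itself. By Brouwer's theorem it has a fixed point. At this fixed point, set

$$B_{jk}=\frac{S_{jk}}{\sqrt{x_jx_k}},\qquad\mu_{j\to k}=x_jy_{j\to k}.$$

Then $B_{jl}^2\mu_{l\to j}=S_{jl}^2y_{l\to j}/x_j$. So $\mu$ is a message system for $B$, and

$$\mu_j\ge\epsilon,\quad\text{with equality whenever }x_j>1. \tag{15}$$

It follows that $\sum_lB_{jl}^2\le\epsilon^{-1}\sum_lB_{jl}^2\mu_{l\to j}\le\epsilon^{-2}$.

Let $0<s\le1$. The recursion (13) for $sB$ maps the box $\{\mu':\mu\le\mu'\le\mu/s^2\}$ into itself. Indeed, if $\mu_{j\to k}=1/(1+t)$, the new value lies between $1/(1+t)$ and $1/(1+s^2t)$. By Brouwer's theorem, $sB$ has a message system $\mu'$ in this box. It satisfies

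$$\mu'_j\ge\mu_j\ge\epsilon,\qquad 1-\mu'_j\le s^2\sum_lB_{jl}^2\le s^2/\epsilon^2.$$

Since $\mu'_j$ is real, (14) gives $|\operatorname{Im}((I+isB)^{-1})_{jj}|\le s\beta$. Therefore

$$|\operatorname{tr}\arctan B|=\Big|\int_0^1\operatorname{Im}\operatorname{tr}(I+isB)^{-1}\,\frac{ds}s\Big|\le\beta n. \tag{16}$$

**Step 3**

Put $R=(I+iB)^{-1}$, $D=\operatorname{diag}(1-1/x_j)$ and $K=D^{1/2}RD^{1/2}$. The eigenvalues $\kappa_j$ of $K$ satisfy $|\kappa_j|\le\|D\|<1$. For $0\le t\le1$,

$$\det(I-tD+iB)=\det(I+iB)\prod_j(1-t\kappa_j).$$

A continuous argument of the left side is $\operatorname{tr}\arctan\big((I-tD)^{-1/2}B(I-tD)^{-1/2}\big)$. It equals $\operatorname{tr}\arctan B$ at $t=0$ and $\operatorname{tr}\arctan S$ at $t=1$. Each factor $1-t\kappa_j$ stays in the right half-plane, so

$$\operatorname{tr}\arctan S-\operatorname{tr}\arctan B=\sum_j\operatorname{Arg}(1-\kappa_j).$$

In the open unit disc, $|\operatorname{Arg}(1-\kappa)+\operatorname{Im}\kappa|\le C|\kappa|^2$. Together with Schur's inequality $\sum_j|\kappa_j|^2\le\|K\|_F^2$, this yields

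$$|\operatorname{tr}\arctan S-\operatorname{tr}\arctan B|\le|\operatorname{Im}\operatorname{tr}K|+C\|K\|_F^2.$$

By (14), $|R_{jj}-\mu_j|\le\beta$. Hence $|\operatorname{Im}\operatorname{tr}K|=|\sum_jD_{jj}\operatorname{Im}R_{jj}|\le\beta n$.

Finally, $RR^*=(R+R^*)/2$, and by (15) we have $D_{jj}>0$ only if $\mu_j=\epsilon$. Thus

$$\|K\|_F^2\le\|D^{1/2}R\|_F^2=\sum_jD_{jj}\operatorname{Re}R_{jj}\le(\epsilon+\beta)n.$$

With (16), we conclude that $|\operatorname{tr}\arctan S|\le C(\epsilon+\beta)n\le Cn(\ln g)/g$. $\square$
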